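# NEAR-OPTIMAL POLICIES FOR HETEROGENEOUS REINITIALISING RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

A reinitialising project is worked on until it is completed, and returns to its initial state whenever it rests for one slot. Such projects model the search for targets that react to being sensed. We consider N heterogeneous projects and M sensors. Completion is the only signal, and the time to completion under uninterrupted sensing has an arbitrary known law. Without sensing costs, we give a randomised efficient approximation scheme for both the expected discounted reward and the expected weighted completion time. For every ε > 0 it computes a policy whose expected performance is within a factor 1 ± ε of the best adaptive policy, using O(N log N) + f(ε)N operations on real numbers and queries to the laws. The function f is very large, but does not depend on M, the discount factor or the laws. For projects with nonincreasing hazard rates, the discounted guarantee also holds with arbitrary nonnegative sensing costs. This covers every discounted instance of the surveillance problem of Villar (2016).

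## 1. INTRODUCTION

A surveillance system usually has fewer sensors than sites, and its success depends on how targets respond to being watched. A target that freezes under observation becomes harder to find as the look continues, but may reappear once the sensor turns away. The controller must decide which sites to sense, for how long, and which other sites can fill the pauses.

Villar [18] formulated this situation as a multi-armed restless bandit problem (MARBP) with *reinitialising* arms, and asked for a tractable policy whose discounted reward is close to the maximum. That paper establishes indexability in the sense of Whittle [20], computes the index, and proves the index rule optimal for the undiscounted total reward. Under discounting, where the timing of detections matters, its evidence is numerical.

General theory does not settle the question. The MARBP is PSPACE-hard [16], and indexability alone gives no performance guarantee [8]. The asymptotic results in [19,21] require the number of sensors to grow with the number of arms. Other work on resets, such as [2,4,12], concerns indices and the structure of the single-arm problem. The closest approximation results are the factor 2 of Guha, Munagala and Shi [9] for monotone bandits and the approximation scheme of Kleinberg and Immorlica [11] for recharging bandits. Both concern long-run average reward from arms that are never completed.

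Our model is also a stochastic scheduling problem, in which an interrupted job restarts with a newly sampled duration. Luby, Sinclair and Zuckerman [13] solved the single-job restart problem. For deterministic jobs, Skutella and Woeginger [17] gave an approximation scheme for weighted completion time. For stochastic jobs that cannot be interrupted, the standard guarantees depend on the variability of the durations [14], and exact optimisation is #P-hard [15]. Schemes are known for Bernoulli jobs, with boundedly many sizes [3] or in quasi-polynomial time [10]. We know of no earlier approximation scheme for reinitialising projects under either criterion.

### 1.1. Main Contributions and Paper Structure

Section 2 states the two main theorems. The first gives an efficient approximation scheme for arbitrary laws without sensing costs. The second admits sensing costs for projects that deteriorate while active, and so answers the question of [18] to any prescribed accuracy. Neither uses indexability.

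Section 3 contains the main argument. For a fixed number of sensors and a finite horizon, we show that a policy can be replaced by boundedly many windows, each repeating one pattern of work and rest. The pattern is obtained by sampling a short stretch of the original policy. Section 4 shows that the sensors can be split into independent teams of bounded size, and deduces the first theorem. Section 5 treats sensing costs.

Several devices come from earlier work. Separating small jobs from large ones, stretching time and cutting between scales are standard in deterministic scheduling [1,17]. Decision trees of bounded size are used in [6], and simulation of an optimal policy on a stretched time axis in [3]. The difficulty specific to our model is that projects interact through their compulsory pauses, on a time scale that may be arbitrarily shorter than their lifetimes.

## 2. PROBLEM DESCRIPTION AND MARBP FORMULATION

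There are N projects and M ≤ N sensors. In each slot t = 1, 2, …, at most M incomplete projects are active. We write $a_{n,t}=1$ if project n is active and $a_{n,t}=0$ otherwise.

A *run* is a maximal interval of slots in which a project is active. Its *age* is the number of slots it has lasted. Two runs of one project are thus separated by at least one passive slot. Each run of project n has its own independent copy of a variable $X_n\in\{1,2,\dots,\infty\}$, where $P(X_n<\infty)>0$. The run *succeeds* when its age reaches that copy, and the project is then completed. Let $C_n$ be the slot of completion.

The controller knows the laws, observes only completions, and may randomise. The hidden dynamics of a sensed target are arbitrary, since they enter only through $X_n$.

Given rewards $r_n>0$, costs $c_n\ge0$ and a discount factor $0<\beta<1$, define

$$V(\pi)=\sum_n \mathsf E^\pi\Big[r_n\beta^{C_n}-c_n\sum_t\beta^t a_{n,t}\Big],\qquad T(\pi)=\sum_n r_n\,\mathsf E^\pi C_n. \tag{1}$$

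Let $V^*=\sup V$ and $T^*=\inf T$ over all non-anticipative policies. Without costs, $T(\pi)$ is the limit of $(\sum_n r_n-V(\pi))/(1-\beta)$ as $\beta\uparrow1$.

Put $p_n(k)=P(X_n\le k)$, $m_n(k)=\mathsf E\min(X_n,k)$ and $h_n(k)=P(X_n=k\mid X_n\ge k)$. An *operation* is an elementary operation on real numbers, a random draw, or a query for one of the following:

- $p_n(k)$ or $m_n(k)$;
- $\mathsf E[\beta^{X_n};X_n>k]$;
- a maximiser of $p_n/m_n$ on a given interval of ages.

For laws given as finite lists, each query takes linearly many elementary operations.

**THEOREM 2.1:** *Suppose all $c_n=0$. There are a computable function f and a randomised algorithm which, given ε > 0 and either criterion, computes in $O(N\log N)+f(\varepsilon)N$ operations a policy π satisfying, respectively,*

$$\text{(a)}\ \ V(\pi)\ge(1-\varepsilon)V^*,\qquad\qquad\text{(b)}\ \ T(\pi)\le(1+\varepsilon)T^*.$$

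*The expectations include the random choices of the algorithm. Executing π takes at most $f(\varepsilon)N$ operations per slot.*

**THEOREM 2.2:** *If every hazard rate $h_n$ is nonincreasing, Theorem 2.1(a) holds for arbitrary costs $c_n\ge0$.*

For deterministic $X_n$, part (b) concerns weighted completion time on identical machines, which is strongly NP-hard [7]. Polynomial dependence on 1/ε is therefore not to be expected.

### 2.1. The Single-Bandit Problem

Define the *size* of project n by

$$\mu_n=\min_{1\le k\le\infty}m_n(k)/p_n(k)\ \ge 1,$$

and call a minimiser its *optimal cutoff*. This is the optimal restart time of [13]. *Solo processing* repeats, on one sensor, a passive slot followed by a run limited to the optimal cutoff k. Its expected duration is $(1+m_n(k))/p_n(k)\le2\mu_n$.

A controller can *simulate* a run by drawing its outcome internally. Any run prescribed for an already completed project is understood to be simulated. We reveal the outcomes of a slot one project at a time, so that successes are totally ordered. The size of a success is the size of its project.

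**LEMMA 2.3:** *Suppose that, at a stopping time, a run of project n has lasted $a\ge0$ slots without success. Let W be the number of further slots it lasts before a later stopping time. For $a<\ell\le\infty$, the conditional probability that it succeeds in those slots at an age at most ℓ is at most*

$$(a+\mathsf EW)\sup_{a<k\le\ell}p_n(k)/m_n(k).$$

The proof is in the Appendix. In particular, $\mu_n$ times this probability is at most $\min(a,\mu_n)+\mathsf EW$. Summing over runs gives the following *work bound*. It also applies to simulated runs, provided at most M runs are under way at once.

> The successes in the first t slots have expected total size at most Mt. After any stopping time, consider the successes in the next t slots that occur at age at most ℓ or on projects of size at most ℓ. Their conditional expected total size is at most M(t + ℓ).

### 2.2. Examples

In [18], a target is exposed with probability φ at the start of a run, and an exposed target is overlooked with probability α in each slot. Hence $p(k)=\phi(1-\alpha^k)$. The hazard rate is decreasing, the optimal cutoff is 1, and all queries have closed forms. The objective of [18] is $V/\beta$, so Theorem 2.2 applies.

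Size alone does not describe a project. Let $X_1$ and $X_2$ equal 1 with probability 1/L and ∞ otherwise, and let $X_3=L\ge2$. All three projects have size L. On a single sensor, project 2 can fill every pause of project 1, whereas project 3 can use none of these single slots.

## 3. A FIXED NUMBER OF SENSORS AND A FINITE HORIZON

In Sections 3 and 4 there are no costs. Let D be a positive integer, and let ψ be nonincreasing with

$$\psi(t)-\psi(t+1)\le 1/D,\qquad \psi(t)=0\ \text{ for }t\ge D. \tag{2}$$

Write $\Phi(\pi)=\sum_n r_n\mathsf E^\pi\psi(C_n)$, with optimum $\Phi^*$. Let U be the largest expected undiscounted reward obtainable in D slots.

**THEOREM 3.1:** *For fixed M and η > 0, a policy with $\Phi\ge\Phi^*-\eta U$ can be computed in $O(N\log N)+f(M,\eta)N$ operations, for a computable function $f(M,\eta)$.*

The Appendix reduces this theorem to the next statement. In the rest of this section, constants in $O(\cdot)$ depend only on M, and $\gamma\le1/(4M)$ is the reciprocal of an integer. *Bounded* means bounded by a computable function of M and γ.

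**PROPOSITION 3.2:** *Suppose that $X_n\in\{1,\dots,D,\infty\}$ and $r_n\le\mu_n/D$ for all n. A policy with $\Phi\ge\Phi^*-O(\gamma)$ can be computed with a bounded number of operations per project.*

Under these assumptions, losing successes of expected total size $O(\gamma D)$ loses reward $O(\gamma)$. We use this repeatedly.

### 3.1. Scales, Scripts and Classes

The candidate *frame lengths* are $K=\gamma^{-3i}$ for $1\le i\le\gamma^{-2}$. Let $\bar K$ be the largest.

A *script* σ is a deterministic policy for K slots that starts with all projects rested. It is a decision tree naming at most $J=M\bar K2^{M\bar K}$ projects. Let $q_n(\sigma)$ be the probability that it completes project n.

Each leaf probability is a product of factors $P(X_n=k)$ and $P(X_n>k)$. Thus $\mu_nq_n(\sigma)$ is one of boundedly many polynomials in the following parameters of the named projects:

$$P(X_n=k)\in[0,1],\qquad \mu_nP(X_n=k)\in[0,K],\qquad k\le K.$$

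A sufficiently fine grid on these parameters and on $Dr_n/\mu_n$ divides the projects into at most Q *types*. Here Q is bounded, and the types have two properties.

- **(T1)** Within a type, $Dr_n/\mu_n$ varies by at most γ.
- **(T2)** Replacing projects in a script by distinct projects of the same respective types changes the vector $(\mu_nq_n(\sigma))_n$, under that correspondence, by at most γ in $\ell^1$ norm.

Set $\delta=\gamma^2/(Q^2J)$. Horizons $D<\bar K^2/\delta$ are handled directly in Lemma 3.6, so suppose that $D\ge\bar K^2/\delta$. The candidate *window lengths* are

$$\tau=\bar K\lfloor\delta D/\bar K^2\rfloor\,\gamma^{-3i},\qquad 1\le i\le\gamma^{-2}.$$

They satisfy $2K/\gamma\le\gamma\tau$ and $\tau\le\delta D$. A window consists of $F=\tau/K$ frames, and the number $I=\lceil D/\tau\rceil$ of windows is bounded.

Call a project *small* if $\mu_n\le\gamma\tau$, *large* if $\mu_n>\tau/\gamma$, and *discarded* otherwise. *Class* j consists of the small projects of type j. Let $S_j$ be its total size and $\rho_j\le1/D$ its least ratio $r_n/\mu_n$. Define the *efficiency* $e_n=1$ for a small project, and

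$$e_n=\mu_n\max_{K/\gamma\le k\le\gamma\tau}p_n(k)/m_n(k)\le1$$

for a large one. A *hit* is a success of a large project at age at most γτ.

**LEMMA 3.3:** *Over at most 2τ slots, conditionally on the past:*

*(a) the hits other than the first have expected total size $O(\gamma\tau)$;*

*(b) the total size of the successes of small projects has second moment $O(\tau^2)$.*

**PROOF:** By the work bound, the hits have expected total size $O(\tau)$. Each has size greater than τ/γ, so a hit occurs with probability $O(\gamma)$. Applying the work bound again after the first hit proves (a).

For (b), the square of the total is at most twice the sum, over successes, of the size of that success times the total size from that success onwards. The latter has conditional expectation $O(\tau)$ by the work bound, and the total has expectation $O(\tau)$. ■

We also record a martingale estimate. Suppose that for each class j, the martingale $\mathcal M_j$ has one increment per window, with second moment $O(\tau^2)$. For any stopping times $i_j\le I$,

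$$\sum_j\mathsf E|\mathcal M_j(i_j)|=O(Q\tau\sqrt I)=O(Q\sqrt\delta\,D)=O(\gamma D). \tag{3}$$

### 3.2. The Coarse Model

The coarse model takes one decision per window. An action is a triple $(B,A,\sigma)$, where:

- B is a set of large projects, said to be *held*;
- A is a disjoint set of small or large projects, said to be *dedicated*;
- σ is a script that names only small or large projects outside $A\cup B$ and uses at most $M-|A|-|B|$ sensors in any slot.

The *yield* of project n is $y_n=\tau e_n$ if $n\in A$, and $y_n=F\mu_nq_n(\sigma)$ otherwise. The work bound gives $\sum_n y_n\le M\tau$. An action has three effects.

1. The *credit* $Y_j$ of each class increases by the total yield of its members.
2. At most one large project is *drawn*, project n with probability $y_n/\mu_n$. These probabilities sum to at most Mγ. A drawn project succeeds.
3. Each held project is run for τ slots. Consecutive windows in B form one run, with an independent copy of $X_n$. At the end of the window the controller learns whether that run has succeeded.

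A project may be named again after it has succeeded. The reward accumulated after i windows is

$$R_i=\sum_{\text{large }n\text{ that have succeeded}}r_n+\sum_j\rho_j\min(S_j,Y_j(i)).$$

The objective is $\mathsf E\sum_{i\le I}\psi(i\tau)(R_i-R_{i-1})$. A deterministic coarse policy is called a *plan*. For a set $\mathcal N'$ of projects, let $\Psi(\mathcal N')$ be the optimal value when actions name only members of $\mathcal N'$, with $S_j$ and $\rho_j$ unchanged. Write Ψ for the unrestricted optimum.

### 3.3. From a Policy to a Plan

**LEMMA 3.4:** *For some candidate pair (K, τ), $\Psi\ge\Phi^*-O(\gamma)$.*

**PROOF:** *Step 1: choice of scales.* Take an optimal deterministic policy π that stops after D slots. Define it on all histories, including those of probability zero. It makes at most MD activations and completes expected size at most MD.

The bands $(\gamma K,2K/\gamma]$ are disjoint for the $\gamma^{-2}$ candidates K, and so are the bands $(\gamma\tau,2\tau/\gamma]$. We can therefore choose K and τ so that each of the following has expectation $O(\gamma^2D)$:

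- the number of activations at ages in the two chosen bands;
- the total size of successes at those ages;
- the total size of completed discarded projects.

Call a run *long* from the first window boundary at which its project is large and its age is at least τ/γ. Let Λ count the long runs, and let Λ′ count the runs that reach age K/γ. Each such run makes at least $\tau/(2\gamma)$, respectively $K/(2\gamma)$, activations in the corresponding band. Hence

$$(\tau/\gamma)\,\mathsf E\Lambda+(K/\gamma)\,\mathsf E\Lambda'=O(\gamma^2D). \tag{4}$$

Stop π at the first window boundary at which $2\Lambda\tau/\gamma$ would exceed γD. This happens with probability $O(\gamma)$. By the work bound with ℓ = D, it forfeits conditional expected reward at most 2M. So, at a loss of $O(\gamma)$, we may assume that $2\Lambda\tau/\gamma\le\gamma D$ always.

*Step 2: the trial window.* Condition on the history of π at the start of a window. Let B be the set of projects in long runs. Let ξ collect independent copies of $X_n$ for every project and every possible starting slot in the window. Include in ξ a copy for each non-long run in progress, drawn afresh conditionally on its current age.

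The *trial window* is the evolution of π under ξ when the long runs are reported not to succeed. It is stopped as soon as a member of B is left passive. It depends only on ξ, and agrees with the true window until the first long run ends.

At the start of frame f of the trial window, let $A_f$ be the set of small or large projects outside B whose runs have age at least K/γ. Call those runs *old*.

Now fix all of ξ except the copies for runs of small or large projects starting in this frame. Define a script $\sigma_f$ as follows. It follows the trial window, executes only those new runs, and stops as soon as a member of $A_f\cup B$ is passive. If the trial window has already stopped, $A_f$ and $\sigma_f$ are empty.

The triple $(B,A_f,\sigma_f)$ is a coarse action. Indeed, the members of $A_f\cup B$ occupy their sensors until the script stops, and none can start a new run earlier. The conditional probability that $\sigma_f$ completes n is $q_n(\sigma_f)$.

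Call a success in the trial window *counted* if it is:

- a success of one of these scripts;
- a success of a small project in an old run; or
- a hit in an old run.

*Step 3: few successes are missed.* Call a true success *missed* unless it belongs to a long run, or is a counted success occurring while the two windows agree.

A large project that succeeds at an age above $2\tau/\gamma$ was in a long run at the start of the window. A run that succeeds at an age above $2K/\gamma$ had age at least K/γ at the start of the frame. Every missed success therefore falls into one of four groups.

(i) Its project is discarded, or its age lies in one of the bands. These have expected total size $O(\gamma^2D)$.

(ii) It is a hit or a success of a small project, and occurs within τ slots after the end of a long run. The work bound gives expected size $O(\tau)\mathsf E\Lambda$.

(iii) Its age is at most γK, and it occurs within K slots after the end of an old run. The work bound gives expected size $O(K)\mathsf E\Lambda'$.

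(iv) Its age is at most γK, and its run began in an earlier frame. Lemma 2.3 gives expected size at most $M\gamma K$ per frame.

By (4), the missed successes have expected total size $O(\gamma D)$.

*Step 4: a random frame has enough yield.* Generate a trial window, choose f uniformly, and take the action $(B,A_f,\sigma_f)$. Let $\bar y_n$ be the expected yield of this random action. Let $z_n$ be the probability of a counted success of n in the trial window.

The scripts contribute equally to $\mu_nz_n$ and $\bar y_n$, namely $\sum_f\mu_n\mathsf Eq_n(\sigma_f)$.

For an old run, apply Lemma 2.3 at the first frame of this window in which it is old, when its age is a. Its contribution to $\mu_nz_n$ is at most an initial term plus $Ke_n$ times the expected number of frames in which it is old. The second part is exactly its contribution to $\bar y_n$.

The initial term is at most $\min(a,\mu_n)$ for a small project. For a large project it is at most a, and the whole contribution vanishes if $a\ge\gamma\tau$. So the initial term is at most γτ in the first frame. In any later frame it is at most $2K/\gamma$, since the run has just become old. If ν runs become old in these later frames, then

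$$\sum_n(\mu_nz_n-\bar y_n)^+\le M\gamma\tau+(2K/\gamma)\,\mathsf E\nu. \tag{5}$$

Counting the first K/γ activations of those runs shows that $\nu K/\gamma\le2M\tau$ always. In a window in which no long run ends, those runs are true runs counted by Λ′. Hence, by (4), the right side of (5), summed over windows, has expectation $O(\gamma D)$.

*Step 5: the coupling.* The coarse controller maintains a virtual history of π.

Whenever virtual runs become long, it inserts $1/\gamma+1$ extra windows in which it only holds the projects in long runs. The total delay is at most γD. A newly long run has virtual age $a<\tau/\gamma+\tau$, so from then on its coarse age is at least its virtual age.

Let X′ be the copy of the coarse run. Couple it with the copy X of the virtual run so that $X'\le X$. This is possible because conditioning on $X>a$ makes X stochastically larger. While the coarse run has not succeeded, neither has the virtual one. Once the coarse run has succeeded, the controller can sample X′ and X from their conditional law. It can thus generate the outcomes of long runs without anticipation. Every virtual long success is matched by a coarse success no later. The project leaves B when its virtual run ends.

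For the next virtual window, the controller takes the random action of Step 4, using an independent trial. The resulting draw ζ′ has $P(\zeta'=n)=\bar y_n/\mu_n$.

Let ζ be the project of the first counted hit in a trial window, if there is one. Having observed ζ′, the controller samples ζ from a maximal coupling of their two laws. It then samples ξ conditionally on ζ.

Given the past, ξ has the correct law and is independent of the copies of the long runs. Together they determine the next true window of π, so the virtual history has the law of π. Moreover,

$$\mu_nP(\zeta=n,\ \zeta'\ne n)\le(\mu_nz_n-\bar y_n)^+ .$$

*Step 6: comparison of rewards.* Let $P_i$ be the virtual reward after i windows. Let $\hat R_i$ be the coarse reward after the corresponding window.

By Steps 3–5 and Lemma 3.3(a), the large projects that have succeeded virtually but not coarsely have expected total size $O(\gamma D)$.

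For class j, let $Z_j(i)$ be the total size of its counted successes in the first i sampled trial windows. Write $Y_j(i)$ for its credit at the corresponding time. The drift of $Z_j-Y_j$ is bounded above through (5). Its martingale part is controlled by Lemma 3.3(b) and (3). Therefore

$$\sum_j\mathsf E(Z_j(i)-Y_j(i))^+=O(\gamma D).$$

Apart from missed successes, the size virtually completed in class j is at most $\min(S_j,Z_j(i))$. With (T1), this gives $\mathsf E\hat R_i\ge\mathsf EP_i-O(\gamma)$ for every i.

The coarse value is at least $\sum_i\psi(i\tau+\lfloor\gamma D\rfloor)\,\mathsf E(\hat R_i-\hat R_{i-1})$. Summation by parts replaces $\hat R$ by P at a loss of $O(\gamma)$. Since $\mathsf EP_I\le M$, condition (2) shows that the result is at least $\Phi(\pi)-O(\gamma)$. Finally, some deterministic plan does at least as well as this randomised controller. ■

### 3.4. From a Plan to a Policy

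**LEMMA 3.5:** *For any candidate pair and any $\mathcal N'$, a plan obtained by backward induction for $\Psi(\mathcal N')$ can be executed with $\Phi\ge\Psi(\mathcal N')-O(\gamma)$.*

**PROOF:** Execute each window in $\tau'=F(K+1)$ slots. In its first slot, everything rests except continuing held runs. The action is carried out as follows.

- **Held projects** run without interruption. Their real age at the end of a window is at least their coarse age, so the coarse outcome can be read off from the real one.
- **A dedicated large project** receives $\lfloor\tau/(k+1)\rfloor$ cycles. Each consists of a passive slot and k slots for a run, where k attains $e_n$.
- **A dedicated small project** stands for its class. For τ slots, its sensor repeatedly takes an available member of that class and gives it one run with its optimal cutoff.
- **The script** is performed F times, each time after a passive slot. In that slot, its small projects are replaced by distinct incomplete members of their classes that are not then active. These are reserved until the script ends.

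Here *available* means incomplete, not reserved, and not active in the current or preceding slot. If no suitable member exists, use a simulated copy of a member. This occurs only when at most J + 2M members of the class remain incomplete.

Report to the plan, as its draw, the first hit ζ among the non-held projects. Simulated hits count as well.

*Large projects.* Given the past, let $z_n$ be the expected number of hits of the non-held project n in the window. We claim that

$$\sum_n|\mu_nz_n-y_n|=O(\gamma\tau).$$

For scripted projects this follows from (T2). For a dedicated project, $K/\gamma\le k\le\gamma\tau$ and $p_n(k)\le k/\mu_n\le\gamma^2$. Hence $m_n(k)=(1+O(\gamma))k$, and

$$\mu_n\lfloor\tau/(k+1)\rfloor\,p_n(k)=(1+O(\gamma))\,\tau e_n.$$

Together with Lemma 3.3(a), the claim gives

$$\sum_n\mu_n\,|P(\zeta=n)-y_n/\mu_n|=O(\gamma\tau). \tag{6}$$

The draw is independent of the held outcomes. In the coarse model, the optimal total values after drawing n and after drawing nothing differ by at most $r_n$, when the other outcomes are equal. This is because the same future actions and outcome laws are available in both cases, and only the payment for n can differ.

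Now telescope the optimal value over the windows. By (6), the altered law of the draw loses $O(\gamma\tau/D)$ per window, and so $O(\gamma)$ in all. Every large project credited with a success has really been completed.

*Small projects.* For a run with optimal cutoff, the expected size of its success equals its expected length. By optional stopping, a dedicated sensor would complete expected size at least τ if it could finish its last run. Abandoning that run loses at most γτ.

Let $Z_j$ be the size completed in class j, including simulated copies. By the preceding bound and (T2), the positive parts of the drifts of $Y_j-Z_j$ sum to $O(\gamma\tau)$ per window. Lemma 3.3(b) and (3) give

$$\sum_j\mathsf E(Y_j(i)-Z_j(i))^+=O(\gamma D).$$

The size really completed in class j is at least $\min(Z_j,\ S_j-(J+2M)\gamma\tau)$, and $Q(J+2M)\gamma\tau=O(\gamma D)$.

Consequently, for each i, the expected real reward by time $i\tau'$ is at least $\mathsf ER_i-O(\gamma)$. Also $\psi(i\tau')\ge\psi(i\tau)-2/K$, and the expected total real reward is $O(1)$. Summation by parts finishes the proof. ■

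### 3.5. Computing the Plan

**LEMMA 3.6:** *With a bounded number of operations per project, one can find a set $\mathcal N'$ of bounded cardinality with $\Psi(\mathcal N')\ge\Psi-\gamma$, and solve its coarse model. If $D<\bar K^2/\delta$, one can instead find a policy with $\Phi\ge\Phi^*-\gamma$.*

**PROOF:** A plan is a tree of bounded depth and branching. It therefore names at most J′ projects, for some bounded J′. Up to renaming, there are boundedly many plans.

Describe a small project by its class and the parameters of Section 3.1. Describe a large project by $P(X_n=k)$ for $k\le K$, by the numbers

$$FP(X_n=k)\ \ (k\le K),\qquad \tau e_n/\mu_n,\qquad P((i-1)\tau<X_n\le i\tau)\ \ (i\le I),$$

and by the products of the displayed numbers with $r_n$. All the parameters of a large project lie in [0, 1], because $\mu_nP(X_n=k)\le k$, $r_n\le\mu_n/D$ and $r_np_n(D)\le m_n(D)/D\le1$.

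The probability of a leaf of the plan is a polynomial in these parameters. If the large project n succeeds on that leaf, so is $r_n$ times that probability: attach $r_n$ to the factor describing its first success. The class payment is $(D\rho_j)\min(S_j/D,Y_j/D)$, where $Y_j/D$ is again a polynomial. All degrees and coefficients are bounded.

The value of a plan is thus Lipschitz in the parameters, with a bounded constant. Choose a grid fine enough that replacing named projects within their cells changes this value by at most γ. Retain J′ projects from each cell, or all of them if there are fewer. Every plan can be transferred to the retained projects. Backward induction on them takes boundedly many operations.

If D is bounded, a deterministic policy is itself a bounded tree. Its value is a polynomial in $P(X_n=k)$ and $r_nP(X_n=k)$ for $k\le D$, so the same argument applies. ■

**PROOF OF PROPOSITION 3.2:** For short horizons, use the last assertion of Lemma 3.6. Otherwise, apply that lemma to every candidate pair and execute the best plan found. Lemmas 3.4 and 3.5 give the guarantee. ■

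## 4. ANY NUMBER OF SENSORS AND AN INFINITE HORIZON

Here θ is a small reciprocal of an integer, and constants in $O(\cdot)$ are absolute. Number the projects by nonincreasing $r_n/\mu_n$, and set

$$L_n=\mu_n+(\mu_1+\dots+\mu_n)/M.$$

The next lemma, proved in the Appendix, is an analogue of the bound of Eastman, Even and Isaacs [5].

**LEMMA 4.1:** *We have $\sum_nr_nL_n\le3T^*$, and $\sum_{n:L_n\le x}\mu_n\le Mx$ for every x > 0.*

### 4.1. Teams of Bounded Size

Put $s_0=8\theta^{-5}$. If $M\ge2s_0$, divide the sensors into teams with sizes in $[s_0,2s_0)$. Assign the projects independently, each joining a given team of size s with probability s/M.

**THEOREM 4.2:** *The expected sum of the teams' optimal discounted rewards is at least $(1-O(\theta))V^*$. The expected sum of their optimal weighted completion times is at most $(1+O(\theta))T^*$.*

**PROOF:** Fix a policy π for the whole system and a team of size s. We construct a policy for the team.

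Mark each of its projects independently as *spare* with probability 4θ, and as *regular* otherwise. Set aside two groups of $b=\lceil\theta s\rceil$ sensors. At least $(1-3\theta)s$ main sensors remain.

Each regular project follows its trajectory in its own independent simulation of the whole system under π. One of its virtual runs is *admitted* if, in its first slot, fewer than $s-2b$ other regular projects of the team are virtually active. Admitted runs are really executed, and the others are simulated. Either way the outcome has the same law, so the virtual trajectories are independent.

The main sensors always suffice. Among the admitted runs in progress, consider the one that started last. All the others were virtually active in its first slot, so there are fewer than $s-2b$ of them.

In any slot, the number of other virtually active regular projects is a sum of independent Bernoulli variables with mean at most $(1-4\theta)s$. It is independent of the trajectory of project n. By Chebyshev's inequality, the successful virtual run of n is refused with conditional probability at most

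$$s/(\theta s-1)^2\le\theta^3/2=:\lambda.$$

The term −1 makes this bound valid also when we condition on one further project belonging to the team. Each project therefore keeps a fraction $(1-4\theta)(1-\lambda)$ of its expected discounted reward. This proves the first assertion.

For completion times, solo-process the spare projects in index order on the first reserved group. Conditionally on being spare, project n has expected completion time at most

$$2\mu_n+\frac1b\cdot\frac{4\theta s}{M}\sum_{i<n}2\mu_i\le8L_n.$$

A regular project that is incomplete at time $D_n=\lceil L_n/\theta^2\rceil$ is transferred to the second reserved group. Its virtual trajectory continues by simulation. Transferred projects are solo-processed in order of $L_n$, which is consistent with their order of arrival.

Let $\tilde C_n$ be the virtual completion time. Conditionally on being regular, project n is transferred with probability at most $P(\tilde C_n>D_n)+\lambda$. The same bound holds given that any other specified project is in the team.

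While n waits, all b sensors serve projects with $L_i\le L_n$. By Lemma 4.1, its expected wait, counted only on transfer, is at most $(P(\tilde C_n>D_n)+\lambda)\,2L_n/\theta$. Its conditional expected completion time is thus at most

$$\mathsf E[\tilde C_n;\tilde C_n\le D_n]+\big(P(\tilde C_n>D_n)+\lambda\big)\big(D_n+2\mu_n+2L_n/\theta\big)\le(1+4\theta)(\mathsf E\tilde C_n+\theta L_n).$$

Sum with weights $r_n$ and apply Lemma 4.1. ■

The algorithm only has to draw the partition, because the policy constructed above serves only to bound the teams' optima. We may now treat each team separately and assume that $M<2s_0$.

### 4.2. Proof of Theorem 2.1(a)

Let H be the least integer with $\beta^H\le\theta$. Call a policy *short* if it neither starts nor interrupts a run after slot H.

Runs starting after slot H contribute at most $\beta^HV^*$ to any policy. To see this, simulate the first H slots and execute only those later runs, H slots earlier. So making a policy short loses at most $\theta V^*$.

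If β < θ, then H = 1. The best short policy selects the M largest values of $r_n\mathsf E\beta^{X_n}$. Suppose from now on that $\beta\ge\theta$.

Modify each law as follows. A finite value $k>H$ is replaced by H + 1 with probability $\beta^{k-H-1}$, and by ∞ otherwise. This preserves the law up to age H, and preserves $\mathsf E[\beta^{X_n};X_n>a]$ for $a\le H$. Short policies therefore have the same value in both instances. The modified optimum V′ satisfies $V'\ge(1-\theta)V^*$, and queries to the modified laws reduce to queries to the original ones.

Apply Theorem 3.1 to the modified instance with

$$D=3H,\qquad \kappa=3(1+\ln(1/\theta)),\qquad \psi(t)=(\beta^t-\beta^D)^+/\kappa,\qquad \eta=\theta^7/\kappa.$$

Condition (2) holds because $D(1-\beta)\le\kappa$. In the modified instance, a short policy has no success after slot 2H. Hence $\kappa\Phi^*\ge(1-\theta)^2V'$. Also $U\le\beta^{-D}V'\le\theta^{-6}V'$.

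The computed policy has discounted value at least $\kappa\Phi\ge(1-3\theta)V'$. Make it short and execute it in the original instance. Its value there is at least $(1-4\theta)V'$. Taking θ to be a small multiple of ε proves (a). ■

### 4.3. Proof of Theorem 2.1(b)

Compute $L_n$ for the team's own instance. Let $d=8M/\theta^2$, choose u uniformly from $\{0,\dots,d-1\}$, and put $x_i=2^{u+id}$ for integer i. Group i consists of the projects with $x_i<L_n\le x_{i+1}$. Its total size is at most $Mx_{i+1}$. If $T_i^*$ is its optimum when it is scheduled alone, then $\sum_iT_i^*\le T^*$, since the other groups can be simulated.

For a nonempty group, apply Theorem 3.1 with

$$D=Mx_{i+1}/\theta,\qquad \psi(t)=(1-t/D)^+,\qquad \eta=\theta^2/(M2^d).$$

We have $\min(C_n,D)=D(1-\psi(C_n))$, and U is at most the group's total reward. Summing over the group, the computed policy therefore satisfies

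$$\sum_nr_n\mathsf E\min(C_n,D)\le T_i^*+\eta D\sum_nr_n\le T_i^*+\theta\sum_nr_nL_n.$$

After D slots, solo-process the remaining projects of the group one after another. Conditionally on the past, this takes expected time at most $2\theta D$. Thus $\mathsf EC_n\le(1+2\theta)\mathsf E\min(C_n,D)$, and the group takes expected time at most 2D.

Process the nonempty groups in increasing order. Earlier groups delay a project of group i by at most $4Mx_i/\theta$ in expectation. As u varies, the lower endpoint $x_i$ of the group containing n takes each of the d largest powers of two below $L_n$ once. Its mean is at most $2L_n/d$, so the mean delay is at most $\theta L_n$.

Lemma 4.1 now gives total cost $(1+O(\theta))T^*$, which proves (b). ■

In both parts, each project enters one team and at most one call of Theorem 3.1. Apart from sorting, the work per project depends only on ε. Execution requires only looking up bounded plans, finding available projects and simulating hazards. This gives the stated operation counts.

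## 5. SENSING COSTS FOR DETERIORATING PROJECTS

We now prove Theorem 2.2. The net reward may be much smaller than either the gross reward or the costs, so the two cannot be approximated separately.

### 5.1. Nonnegative Payoffs

Let $u_n(k)=(r_n-c_n/h_n(k))^+$, with $u_n(k)=0$ when $h_n(k)=0$. This is nonincreasing in k. Consider the problem without costs in which a success at age k pays $u_n(k)$.

An activation at age k has expected net reward $r_nh_n(k)-c_n\le h_n(k)u_n(k)$, with equality when $u_n(k)>0$. The slots with $u_n(k)=0$ form the final part of a run, and can be simulated at no cost. So the two problems have the same optimum, and policies transfer to the original problem without loss.

Drop the projects with $u_n(1)=0$, and from now on write $r_n=u_n(1)$. The optimal cutoff is 1, so solo processing earns the largest payoff $r_n$.

We can imitate any policy while resetting ages at additional moments. Suppose the imitated run has age k and the imitating run would have age $k'\le k$. Activate with probability $h_n(k)/h_n(k')$, and otherwise rest and report a failure. Completion times keep their joint law, and payoffs do not decrease.

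In particular, the slots after H contribute at most $\beta^HV^*$. The earlier reductions then apply as follows.

- The reward assertion of Theorem 4.2 holds for any nonnegative payoffs, because an admitted run is executed in full.
- Section 4.2 applies without modifying the laws or making policies short. When β < θ, select the M largest values of $h_n(1)r_n$ in the first slot.
- The reduction in Appendix A.3 uses only that $r_n$ bounds the payoffs and is earned with the optimal cutoff.
- For bounded D, Lemma 3.6 applies with parameters $P(X_n=k)$ and $u_n(k)P(X_n=k)$.

It remains to prove Proposition 3.2 for these payoffs when $D\ge\bar K^2/\delta$.

### 5.2. The Coarse Model with Payoffs

Use any candidate K, and let actions consist of scripts alone. Let $q_{n,k}(\sigma)$ be the probability that σ completes n at age k. Add $Du_n(k)P(X_n=k)\in[0,K]$ to the parameters defining types. Choose the grid so that (T2) holds for the numbers $\mu_nq_{n,k}$ and $Du_n(k)q_{n,k}$.

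The draw is now a pair (n, k), with n large, chosen with probability $Fq_{n,k}$. The first draw of n pays $u_n(k)$.

Suppose that class j has credit $Y_j$ and receives total yield y in a window. It is then paid

$$v\,\min\{1,(S_j-Y_j)^+/y\},\qquad\text{where } v=F\sum_{n\text{ in class }j}\sum_ku_n(k)q_{n,k}\le y/D.$$

The payment is zero if y = 0. We verify the three lemmas for this model.

*Lemma 3.4.* By the imitation above, an optimal policy is dominated by an idealised process in which all ages are reset, at no cost in time, every K slots. This process performs one script per frame and obeys the work bound. Choose τ so that discarded projects contribute expected size $O(\gamma^2D)$, and treat their outcomes as internal randomisation.

As before, the coarse controller plays the script of a uniformly chosen frame from an independent simulation of the next window. Expected yields and the expected values of v now match the virtual completions and payoffs exactly. In particular, the probability of drawing (n, k) equals the probability of a virtual hit (n, k).

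Couple the draw maximally with the first virtual hit. A large project receives the same payment in the same window in both processes, unless it is involved in a non-first hit or an unmatched draw. By Lemma 3.3(a), each kind has expected size $O(\gamma\tau)$ per window.

For class j, let $Z_j$ be the size virtually completed. Then $Y_j-Z_j$ is a martingale. Let $i_j$ be the first window boundary at which $Y_j\ge S_j-M\tau$, or I if there is none. Up to $i_j$ the class is paid v in full, so the expected payments agree. Afterwards the virtual process earns from this class at most

$$\big(M\tau+|Y_j(i_j)-Z_j(i_j)|\big)/D.$$

By (3), these terms sum to $O(\gamma)$ in expectation. Summation by parts, as in Step 6, proves the lemma.

*Lemma 3.5.* Use the same execution, reporting the first hit together with its age. Estimate (6) holds for pairs (n, k), and the continuation values still differ by at most $r_n$. Real and coarse payments for a large project differ only if it has a non-first hit. These losses total $O(\gamma)$.

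For class j, let $i_j$ be the first window boundary at which $Y_j\ge S_j$, or I if there is none. The coarse model pays at most v per window up to $i_j$, and nothing afterwards. Counting simulated copies, (T2) shows that the execution earns these amounts v in expectation, up to a total error $O(\gamma)$.

Let $Z_j$ be the size completed, including copies. Up to $i_j$, the copies account for payoff at most

$$\big((Z_j(i_j)-S_j)^++(J+2M)\gamma\tau\big)/D.$$

Now $Y_j(i_j)\le S_j+M\tau$. Also $\sum_j\mathsf E|Z_j(i_j)-Y_j(i_j)|=O(\gamma D)$, by (T2) and (3). The copies therefore account for expected payoff $O(\gamma)$. Summation by parts proves the lemma.

*Lemma 3.6.* Add $u_n(k)FP(X_n=k)\in[0,1]$ to the parameters of large projects. On the convex region $0\le v\le y/D$, the class payment is Lipschitz in $(v,y/D,Y_j/D)$ with an absolute constant. The grid argument therefore applies unchanged.

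This proves Proposition 3.2 for the payoffs $u_n$, and hence Theorem 2.2. ■

## 6. CONCLUDING REMARKS

The conclusions of [18] recommend policies that alternate cyclically between work and rest. Our proof gives a precise form of this advice. Within each team and time scale, boundedly many changes of pattern suffice for near-optimality. The patterns must, however, coordinate several projects and react to completions.

The scheme settles approximability, but it is not a practical algorithm, since f involves several nested exponentials. We have also not treated sensing costs for general hazard rates, signals other than completion such as false alarms, or recovery that takes several slots. Each of these remains a natural direction for further work.

## References

1. Afrati, F., et al. (1999). Approximation schemes for minimizing average weighted completion time with release dates. *Proceedings of the 40th IEEE FOCS*.
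2. Akbarzadeh, N. & Mahajan, A. (2020). Conditions for indexability of restless bandits and an O(K³) algorithm to compute Whittle index. arXiv:2008.06111.
3. Antoniadis, A., Hoeksma, R., Schewior, K., & Uetz, M. (2025). Stochastic scheduling with Bernoulli-type jobs through policy stratification. arXiv:2505.03349.
4. Avrachenkov, K., Piunovskiy, A., & Zhang, Y. (2026). Threshold structure of optimal policies in restart POMDPs. arXiv:2608.10936.
5. Eastman, W.L., Even, S., & Isaacs, I.M. (1964). Bounds for the optimal scheduling of n jobs on m processors. *Management Science* 11: 268–279.
6. Fu, H., Li, J., & Xu, P. (2018). A PTAS for a class of stochastic dynamic programs. *Proceedings of the 45th ICALP*.
7. Garey, M.R. & Johnson, D.S. (1979). *Computers and Intractability*. Freeman.
8. Ghosh, A., Nagaraj, D., Jain, M., & Tambe, M. (2022). Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. arXiv:2211.00112.
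9. Guha, S., Munagala, K., & Shi, P. (2010). Approximation algorithms for restless bandit problems. *Journal of the ACM* 58(1).
10. Hwang, J. (2026). A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481.
11. Kleinberg, R. & Immorlica, N. (2018). Recharging bandits. *Proceedings of the 59th IEEE FOCS*.
12. Liu, K., Weber, R., & Zhao, Q. (2011). Indexability and Whittle index for restless bandit problems involving reset processes. *Proceedings of CDC-ECC*, pp. 7690–7696.
13. Luby, M., Sinclair, A., & Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47: 173–180.
14. Möhring, R.H., Schulz, A.S., & Uetz, M. (1999). Approximation in stochastic scheduling: The power of LP-based priority policies. *Journal of the ACM* 46: 924–942.
15. Moseley, B., Pruhs, K., Uetz, M., & Zhou, R. (2026). Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425.
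16. Papadimitriou, C.H. & Tsitsiklis, J.N. (1999). The complexity of optimal queuing network control. *Mathematics of Operations Research* 24: 293–305.
17. Skutella, M. & Woeginger, G.J. (2000). A PTAS for minimizing the total weighted completion time on identical parallel machines. *Mathematics of Operations Research* 25: 63–75.
18. Villar, S.S. (2016). Indexability and optimal index policies for a class of reinitialising restless bandits. *Probability in the Engineering and Informational Sciences* 30: 1–23.
19. Weber, R.R. & Weiss, G. (1990). On an index policy for restless bandits. *Journal of Applied Probability* 27: 637–648.
20. Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25A: 287–298.
21. Zhang, X. & Frazier, P.I. (2022). Near-optimality for infinite-horizon restless bandits with many arms. arXiv:2203.15853.

## APPENDIX

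### A.1. Proof of Lemma 2.3

Fix all randomness except this run's copy X. Until the run succeeds, the policy behaves as it would if X were infinite. There is therefore a cutoff k, independent of X, at which the run is interrupted or the observation period ends.

Replacing k by min(k, ℓ) preserves the event in question and can only reduce W. There is nothing to prove if $k\le a$. Otherwise,

$$P(X\le k\mid X>a)\le p_n(k),\qquad m_n(k)\le\mathsf E[\min(X,k)\mid X>a].$$

The last expression is a plus the expected further length of the run. Bound $p_n(k)/m_n(k)$ by its supremum and average over the fixed randomness. ■

### A.2. Proof of Lemma 4.1

Put $s_n=\mu_1+\dots+\mu_n$. The work bound gives $\sum_{i\le n}\mu_iP(C_i\le t)\le Mt$. Hence

$$\sum_{i\le n}\mu_i\mathsf EC_i\ge\int_0^\infty(s_n-Mt)^+dt=\frac{s_n^2}{2M}\ge\frac1{2M}\sum_{i\le n}\mu_is_i.$$

Summation by parts against the nonincreasing ratios $r_n/\mu_n$ gives $\sum_nr_ns_n/M\le2T^*$. Lemma 2.3 also gives $\mathsf EC_n\ge\mu_n$. Together these prove the first assertion.

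For the second, let n be the largest index with $L_n\le x$. The sum in question is at most $s_n\le ML_n\le Mx$. ■

### A.3. Proof of Theorem 3.1

Replace values of $X_n$ above D by ∞, and drop the projects that can no longer succeed. This affects neither Φ nor U. Compute sizes for the new laws, and number the projects by nonincreasing $r_n/\mu_n$.

Fix $\theta\le1/3$. Let $n^*$ be the first index with $s_{n^*}>\theta^2D$, and put $\rho=r_{n^*}/\mu_{n^*}$. Call the earlier projects *urgent*. If there is no such index, all projects are urgent.

When $n^*$ exists, we claim that

$$U\ge\theta^2\rho D/2. \tag{A.1}$$

If $s_{n^*}\le D/4$, solo processing completes the first $n^*$ projects within D slots with probability at least 1/2. This proves (A.1).

Otherwise $\mu_{n^*}>D/8$. Let $k\le D$ be the optimal cutoff of this project, and omit its subscript. If $p(k)\ge1/2$, a single run earns at least $\rho D/16$.

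If $p(k)<1/2$, then $m(k)\ge k/2$ and so $p(k)\ge k/(2\mu)$. At least $D/(4k)$ runs, separated by passive slots, fit in the horizon. They complete the project with probability at least

$$1-e^{-D/(8\mu)}\ge D/(16\mu).$$

The expected reward is again at least $\rho D/16$, which proves (A.1).

Let R be the total reward of the urgent projects. Solo processing completes them all within D slots with probability at least 1/2, so $R\le2U$. Devote the first $\lfloor\theta D\rfloor$ slots to solo processing them. By Markov's inequality they all finish with probability at least $1-2\theta$. They thus contribute at least $R(\psi(0)-3\theta)$ to Φ, whereas no policy obtains more than $R\psi(0)$ from them.

Divide the remaining rewards by ρD. The remaining projects then satisfy the assumptions of Proposition 3.2. Start its policy after the first $\lfloor\theta D\rfloor$ slots. By (2), this delay loses at most θU. By (A.1), the total loss is at most

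$$7\theta U+O(\gamma)\rho D\le\big(7\theta+O(\gamma)/\theta^2\big)U,$$

where the implied constant depends only on M. Choose θ and then γ to make this at most ηU. ■
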